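# Optimal deviation bounds for deconvolution with sequentially replicated measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine up to constant factors the best possible deviation bounds in the errors-in-variables model when $n$ subjects may be measured $N\ge n$ times in total, and each subject to be measured may be chosen from the earlier readings. The latent density lies in a Hölder ball on the line. The result covers every compactly supported linear functional in the corresponding dual Besov space and every confidence level $1-e^{-u}$ with $2\le u\le n$. The upper bound allows an unknown, subject-dependent error law, provided that it is centered and has a bounded moment of order greater than two. The lower bound holds for every known error density whose square root has Sobolev smoothness greater than one, such as the double exponential and the normal. Under these conditions, a functional is estimable at the rate $N^{-1/2}$ if and only if it belongs to the Besov space $B^1_{1,1}$. If the numbers of replicates are assigned in advance, the space is $B^1_{2,1}$. We also obtain the optimal bounds for interval probabilities and for the density, both pointwise and uniformly on an interval.

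*MSC:* primary 62G07; secondary 62L05, 62C20, 60F10

## 1. Introduction

In nutrition studies and many other fields, the value $X$ attached to a subject is seen only through readings $Y=X+\varepsilon$. One wants to recover some feature of the density $f$ of $X$, such as its value at a point or the proportion of the population in a given range, and to know how unlikely a large error is.

With one reading per subject and a known error law, the answer depends on the characteristic function of $\varepsilon$. If $f$ has smoothness $s$ and the error is ordinary smooth of order $\beta$, the optimal pointwise rate is $n^{-s/(2s+2\beta+1)}$. For supersmooth errors it is logarithmic; see Carroll and Hall (1988) and Fan (1991). Following the work of Louani (1998) and Gao (2003) on error-free data, Song (2010) established pointwise and uniform moderate deviation theorems for the deconvolution kernel estimator in the ordinary smooth case. With bandwidth $h$, the exponent for a deviation of size $t$ has order $nh^{2\beta+1}t^2$ in both theorems, so the measurement error costs a factor $h^{2\beta}$. Song asked what happens for large deviations, for supersmooth errors, and for the prediction problem of Carroll et al. (2009), in which a parametric rate is possible.

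Behind these questions is a more basic one: how much reliability can $N$ noisy readings buy? Nothing forces the investigator to spend them on $N$ different subjects. A subject can be measured again, and this decision can depend on the readings already seen. We solve this problem, up to constants, for compactly supported linear functionals of a Hölder density and over all such designs. For errors satisfying conditions (C1) and (C2) below, the smooth order disappears from the answer, as does the distinction between ordinary smooth and supersmooth errors. Knowing the error law improves only the constants. When the number of subjects is unrestricted and the confidence level is fixed, our results give the following.

| Target | Preassigned replication | Sequential replication |
|---|---|---|
| $\int qf$ at the rate $N^{-1/2}$ | if and only if $q\in B^1_{2,1}$ | if and only if $q\in B^1_{1,1}$ |
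| $P(x'<X\le x)$ | $N^{-(s+1)/(2s+3)}$ | $N^{-1/2}\log N$ |
| $f(x)$ | $N^{-s/(2s+3)}$ | $N^{-s/(2s+2)}$ |
| $f$, uniformly on $[0,1]$ | $(N^{-1}\log N)^{s/(2s+3)}$ | $(N^{-1}\log N)^{s/(2s+3)}$ |

Preassigned replicates are familiar in deconvolution. Delaigle et al. (2008) use a bounded number of them to handle an unknown error law. Delaigle and Meister (2008) show that growing numbers restore algebraic rates under normal errors, and Lee and Kennedy (2026) study minimax rates for smooth populations observed through repeated trials.

The closest work on sequential replication comes from nested simulation, where $X$ is a conditional expectation. For a threshold probability, Gordy and Juneja (2010) studied the allocation of a budget and Broadie et al. (2011) made it sequential. Giles and Haji-Ali (2019) reached accuracy $t$ at cost $O(t^{-2}\log^2t)$. The second row of the table shows that this order, including the logarithm, cannot be improved uniformly over a Hölder ball. Wang et al. (2022) compare offline and online sampling for the mean, median, maximum and trimmed mean. Two recent preprints treat minimax replication problems for the Wasserstein loss (arXiv:2612.50815) and for a threshold frequency under margin conditions (arXiv:2612.41514). These works concern particular targets. Our main contribution is a formula for general linear functionals, with a matching lower bound over all sequential designs, and we know of no earlier result of this kind.

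The upper bound uses the antithetic differences of multilevel Monte Carlo (Bujok et al., 2015; Blanchet and Glynn, 2015), the random truncation of Rhee and Glynn (2015), and the median of means. The new ingredient is a stopping rule built from the wavelet coefficients of the functional. The lower bound follows the two-point principle of Donoho and Liu (1991). Its main step shows that the squared $B^1_{1,1}$ norm of a subject's posterior density is dominated by a quantity whose expectation grows by at most a constant per reading.

We identify the order of the optimal exponents, but not their constants. We do not prove a large deviation principle for the single-reading estimator. Section 2 contains the conditions and the theorems, and Section 3 contains the proofs.

## 2. Assumptions and main results

There are $n$ independent and identically distributed subjects. Subject $i$ has a value $X_i$ with density $f$ and potential readings
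$$Y_{il}=X_i+\varepsilon_{il},\qquad l=1,2,\dots.$$
A *sequential design* takes at most $N$ readings, one at a time. The choice of the next subject, or the decision to stop, may depend on all earlier readings and on an independent random seed. The design is *preassigned* if the number $\tau_i$ of readings of each subject depends on the seed only.

For the upper bounds, we shall assume

**(C1)** Each subject has a latent state $\Theta$ which determines $X$. Given $\Theta$, its errors are i.i.d., with $E(\varepsilon\mid\Theta)=0$ and $E(|\varepsilon|^{2\gamma}\mid\Theta)\le M$, for constants $\gamma\in(1,2]$ and $M<\infty$.

Thus the error law may be unknown and may vary with $X$. The lower bounds are proved in the classical model:

**(C2)** The errors are i.i.d. and independent of the $X_i$. Their density $g$ is known, and $\sqrt g$ belongs to the Sobolev space $H^r(\mathbb R)$ for some $r\in(1,2]$.

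The value $r=1$ would correspond to finite Fisher information. Both conditions hold for the centered normal, logistic and double exponential laws, and for centered Gamma laws with shape greater than 2. Condition (C2) excludes irregular laws such as the uniform and the exponential.

Fix $s>0$ and an integer $S>\max(s,2)$. Let $\{\psi_{jk}:j\ge0,\ k\in\mathbb Z\}$ be an orthonormal basis of compactly supported $C^S$ wavelets. Level $j=0$ consists of the translates of the father wavelet, and the other levels have at least $S$ vanishing moments. Each $\psi_{jk}$ is supported within $C2^{-j}$ of a point $x_{jk}$, and the supports at each level have bounded overlap. For a distribution $v$, put $v_{jk}=\langle v,\psi_{jk}\rangle$, $v_j=(v_{jk})_k$ and
$$\|v\|_{\sigma,p,1}=\sum_{j\ge0}2^{j(\sigma+1/2-1/p)}\|v_j\|_{\ell^p},\qquad 
\|v\|_{\sigma,p,\infty}=\sup_{j\ge0}2^{j(\sigma+1/2-1/p)}\|v_j\|_{\ell^p}.$$
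For $|\sigma|<S$, these are equivalent norms on $B^\sigma_{p,1}$ and $B^\sigma_{p,\infty}$; see Triebel (2006). The norms $\|\cdot\|_{\sigma,p,1}$ and $\|\cdot\|_{-\sigma,p',\infty}$ are dual, where $1/p+1/p'=1$.

As for the density, the functional and the sample sizes, we shall assume

**(C3)** $f$ belongs to the Hölder–Zygmund ball $\mathscr F$ of densities on $\mathbb R$ with $\|f\|_{s,\infty,\infty}\le L$, where $L>0$.

**(C4)** The target is $\theta(f)=\langle q,f\rangle=\sum_{j,k}q_{jk}f_{jk}$, where $q\ne0$ is a distribution supported in $[0,1]$ with $\|q\|_{-s,1,1}<\infty$.

**(C5)** $2\le u\le n\le N$.

Every nonzero finite signed measure on $[0,1]$ satisfies (C4), with $\theta(f)=\int f\,dq$. The case $n=N$ places no restriction on the number of subjects. Condition (C5) includes fixed confidence levels, moderate deviations ($1\ll u\ll n$) and large deviations ($u\asymp n$).

Define
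$$R_p(q)=\inf_v\left\{\|q-v\|_{-s,1,1}+\sqrt{\frac un}\,\|v\|_2+\sqrt{\frac uN}\,\|v\|_{1,p,1}\right\},\tag{2.1}$$
where the infimum is over finite wavelet sums. The three terms represent the bias, the sampling of subjects and the measurement error.

**Theorem 2.1.** *Suppose* (C3)–(C5) *hold. Take $p=1$ for the class of sequential designs and $p=2$ for the class of preassigned designs.*

(i) *There are a design in the class and an estimator $\hat\theta$ such that, for every $f\in\mathscr F$ and all errors satisfying* (C1),
$$P\big(|\hat\theta-\theta(f)|>CR_p(q)\big)\le e^{-u}.$$

(ii) *If* (C2) *holds, then for every design in the class and every estimator $\hat\theta$,*
$$\sup_{f\in\mathscr F}P_f\big(|\hat\theta-\theta(f)|\ge cR_p(q)\big)>e^{-u}.$$

*Apart from the wavelet basis, $C$ depends only on $s,L,\gamma,M$, and $c>0$ only on $s,L,g$. Neither depends on $q,n,N$ or $u$.*

The procedure in (i) is explicit. It uses $q,n,N,u$ and the constants $s,L,\gamma,M$. We call a quantity the *optimal deviation bound* if (i) and (ii) hold with it in place of $R_p(q)$.

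For the uniform deviation, sequential designs bring no gain in order.

**Theorem 2.2.** *Suppose* (C3) *and* (C5) *hold, and measure the error by $\sup_{x\in[0,1]}|\hat f(x)-f(x)|$. For both classes of designs, the optimal deviation bound is*
$$\left(\frac{u+\log n}{n}\right)^{s/(2s+1)}+\left(\frac{u+\log n}{N}\right)^{s/(2s+3)}.$$
*The upper bound requires* (C1) *and the lower bound requires* (C2).

Theorem 2.1 identifies the functionals with parametric behavior.

**Corollary 2.1.** *Suppose* (C1)–(C4) *hold, let $n=N$, and let $p$ be as in Theorem 2.1. The following are equivalent.*

(a) *There is a constant $C$ such that, for every $N\ge2$, some design in the class and some estimator satisfy $\sup_{f\in\mathscr F}P_f(|\hat\theta-\theta(f)|>CN^{-1/2})\le e^{-2}$.*

(b) $q\in B^1_{p,1}$.

*In this case the bound $C\|q\|_{1,p,1}\sqrt{u/N}$ is attainable at level $e^{-u}$ for each $2\le u\le N$.*

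For example, a function that is smooth except for a cusp $|y-x|^\alpha$, with $0<\alpha\le1/2$, belongs to $B^1_{1,1}$ but not to $B^1_{2,1}$. Its parametric rate therefore requires a sequential design. Another example is the density at a point of a future reading, which is the denominator of the predictor in Carroll et al. (2009). If the future error density has compact support, sequential designs attain the parametric rate exactly when that density lies in $B^1_{1,1}$. This holds even when the training errors are normal.

**Corollary 2.2.** *Suppose* (C3) *and* (C5) *hold, with* (C1) *for the upper bounds and* (C2) *for the lower bounds.*

(i) *For $f(x)$, $x\in[0,1]$, the optimal deviation bounds for sequential and preassigned designs are, respectively,*
$$\left(\frac un\right)^{s/(2s+1)}+\left(\frac uN\right)^{s/(2s+2)}\quad\text{and}\quad\left(\frac un\right)^{s/(2s+1)}+\left(\frac uN\right)^{s/(2s+3)}.$$

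(ii) *For $P(x'<X\le x)$, $0\le x'<x\le1$, they are*
$$\sqrt{\frac un}+\sqrt{\frac uN}\,\log\frac{eN}{u}\quad\text{and}\quad\sqrt{\frac un}+\left(\frac uN\right)^{(s+1)/(2s+3)},$$
*with constants that may also depend on $x-x'$.*

In particular, an average of order $\log^2n$ readings per subject is necessary and sufficient to estimate an interval probability at the error-free rate $n^{-1/2}$. Also, the pointwise and uniform exponents, which have the same order in Song (2010), separate under sequential designs. With $n=N\to\infty$ and a small fixed tolerance $t$, the best exponent has order $Nt^{2+2/s}$ at a point and $Nt^{2+3/s}$ uniformly.

## 3. The proofs of main results

Throughout, $C$ and $c$ are positive constants which may change from line to line. We put
$$a=\sqrt{u/n},\qquad b=\sqrt{u/N}.$$
Let $\Lambda$ be the set of indices of the wavelets whose supports meet $[0,1]$. It has $O(2^j)$ elements at level $j$. Deleting the coefficients of $v$ outside $\Lambda$ increases none of the terms in (2.1), so we may restrict $v$ to $\Lambda$. We shall also use $\|w\|_\infty\le C\|w\|_{s,\infty,\infty}$, which shows that $\mathscr F$ is uniformly bounded.

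The upper bounds rest on an unbiased statistic computed from one subject.

**Lemma 3.1.** *Assume* (C1) *and* (C3). *Let $v\neq0$ be a finite wavelet sum, $\lambda>0$ and $p\in\{1,2\}$. There are a rule taking $\tau$ readings of one subject and a statistic $T$ such that*
$$ET=\langle v,f\rangle,\qquad ET^2\le C\big(\|v\|_2^2+\lambda^{-1}\|v\|_{1,p,1}\big),\qquad E\tau\le1+C_0\lambda\|v\|_{1,p,1}.$$
*If $p=2$, then $\tau$ is independent of the subject and its readings. In that case $\|v\|_{1,2,1}$ may be replaced by $\sum_j2^je_j$, for any finitely supported sequence $e_j\ge\|v_j\|_{\ell^2}$, and the rule then depends on $v$ only through $(e_j)$.*

**Proof.** *Step 1: a telescoping series.* Divide the potential readings into disjoint batches of sizes $2^l$, $l\ge0$. Let $\bar Y_l$ be the mean of batch $l$ and, for $l\ge1$, let $Y_l'$ and $Y_l''$ be the means of its two halves. The Marcinkiewicz–Zygmund inequality gives
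$$E\big(|\bar Y_l-X|^{2\gamma}\mid\Theta\big)\le C2^{-\gamma l},\tag{3.1}$$
and the same bound holds for the halves. Define
$$D_{l,jk}=\begin{cases}0,&l<2j,\\ \psi_{jk}(\bar Y_l),&l=2j,\\ \psi_{jk}(\bar Y_l)-\tfrac12\psi_{jk}(Y'_l)-\tfrac12\psi_{jk}(Y''_l),&l>2j.\end{cases}$$
Given $\Theta$, each half of batch $l$ has the law of batch $l-1$. Hence, for $m\ge2j$,
$$\sum_{l\le m}E(D_{l,jk}\mid\Theta)=E\big(\psi_{jk}(\bar Y_m)\mid\Theta\big)\longrightarrow\psi_{jk}(X)\qquad(m\to\infty).\tag{3.2}$$

Fix $l\ge2j$ and put $z_{jk}=2^j|X-x_{jk}|$. Let $\xi$ be $2^j$ times the largest distance from $X$ to a mean appearing in $D_{l,jk}$. By (3.1), $E(\xi^{2\gamma}\mid\Theta)\le C2^{-\gamma(l-2j)}$. If $D_{l,jk}\ne0$, one of these means lies in the support of $\psi_{jk}$, so $1+z_{jk}\le C(1+\xi)$.

For $l>2j$, the variable $D_{l,jk}$ is a second difference, and so $D_{l,jk}^2\le C2^j\min(1,\xi^4)$. Since $2\gamma\le4$,
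$$D_{l,jk}^2(1+z_{jk})^{2\gamma}\le C2^j\xi^{2\gamma}.$$
For $l=2j$, the same holds with $1+\xi$ in place of $\xi$. Moreover, $E(1+z_{jk})^{-\gamma}\le C2^{-j}$, because $f$ is bounded and $\gamma>1$. Conditioning on $\Theta$, we obtain
$$E\big[D_{l,jk}^2(1+z_{jk})^\gamma\big]\le C2^{-\gamma(l-2j)},\qquad l\ge2j.\tag{3.3}$$
For given $l$ and $j$, only a bounded number of the $D_{l,jk}$ are nonzero. Therefore
$$E\Big(\sum_k|v_{jk}D_{l,jk}|\Big)^2\le C\|v_j\|_{\ell^2}^2\,2^{-\gamma(l-2j)},\qquad l\ge 2j.\tag{3.4}$$

Let $D_l=\sum_{j,k}v_{jk}D_{l,jk}$. By (3.4), the series $\sum_lD_l$ converges absolutely, almost surely and in $L^2$. By (3.2), its conditional mean is $v(X)$. The Cauchy–Schwarz inequality and (3.4) give
$$ED_l^2\le C\sum_{j\le l/2}\|v_j\|_{\ell^2}^22^{-\gamma(l-2j)/2}.$$
Since the $D_l$ are independent given $\Theta$,
$$E\Big(\sum_lD_l\Big)^2\le Ev(X)^2+\sum_lED_l^2\le C\|v\|_2^2.\tag{3.5}$$

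*Step 2: random truncation.* For $l\ge1$, let $A_l>0$ be a function of batch $l-1$, to be chosen below. Put $P_0=1$ and $P_l=\min(1,A_1,\dots,A_l)$. Draw an independent uniform variable $U$ on $(0,1)$, and read batch $l$ if and only if $U\le P_l$. This is a valid sequential rule, because $P_l$ is nonincreasing and depends only on earlier batches. Set
$$T=\sum_{l\ge0}I(U\le P_l)\,D_l/P_l.$$
Integrating over $U$ first, with all potential readings fixed, gives $E_UT=\sum_lD_l$. Hence $ET=\langle v,f\rangle$. Similarly,
$$E_UT^2=\sum_{l,i}\frac{D_lD_i}{P_{\min(l,i)}}=\Big(\sum_lD_l\Big)^2+\sum_{l\ge1}\Big(\frac1{P_l}-\frac1{P_{l-1}}\Big)\Big(\sum_{i\ge l}D_i\Big)^2.$$
The bounds below apply to absolute values and so justify the rearrangement. Let $H_{l,jk}=\sum_{i\ge l}|D_{i,jk}|$. Since $1/P_l-1/P_{l-1}\le1/A_l$, (3.5) yields
$$ET^2\le C\|v\|_2^2+\sum_{l\ge1}E\frac{\big(\sum_{j,k}|v_{jk}|H_{l,jk}\big)^2}{A_l},\qquad E\tau\le1+\sum_{l\ge1}2^lEA_l.\tag{3.6}$$

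For integers $d$, put $\alpha_d=2^{-d/4}$ if $d\le0$, and $\alpha_d=2^{-(1+\gamma)d/2}$ if $d>0$. Since $\gamma>1$,
$$\sum_{d\in\mathbb Z}2^{\max(d,d/2)}\alpha_d<\infty,\qquad\sum_{d\in\mathbb Z}2^{-\gamma d_+}\alpha_d^{-1}<\infty.\tag{3.7}$$

*Step 3: the case $p=1$.* Write $d=l-2j$ and $\mu=\min(j,l/2)$. Take $A_l=\sum A_{l,jk}$, summed over the indices with $v_{jk}\neq0$, where
$$A_{l,jk}=\lambda|v_{jk}|2^{-j/2}\alpha_d\big(1+2^\mu|\bar Y_{l-1}-x_{jk}|\big)^{-\gamma}.$$
Let $\eta_l=1+2^{l/2}|\bar Y_{l-1}-X|$. By the triangle inequality,
$$\eta_l^{-1}\le\frac{1+2^\mu|\bar Y_{l-1}-x_{jk}|}{1+2^\mu|X-x_{jk}|}\le\eta_l,$$
and (3.1) gives $E(\eta_l^\gamma\mid\Theta)\le C$. Consequently,
$$2^lEA_{l,jk}\le C\lambda|v_{jk}|2^{-j/2}\alpha_d2^{l-\mu}=C\lambda|v_{jk}|2^{j/2}\,2^{\max(d,d/2)}\alpha_d.$$
Summing over $l,j,k$ proves the bound on $E\tau$.

By (3.3) and Minkowski's inequality, $E[H_{l,jk}^2(1+z_{jk})^\gamma]\le C2^{-\gamma d_+}$. Given $\Theta$, the variables $\eta_l$ and $H_{l,jk}$ are independent. Using the Cauchy–Schwarz inequality and then $\mu\le j$, we get
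$$E\frac{\big(\sum_{j,k}|v_{jk}|H_{l,jk}\big)^2}{A_l}\le\sum_{j,k}E\frac{v_{jk}^2H_{l,jk}^2}{A_{l,jk}}\le\frac C\lambda\sum_{j,k}|v_{jk}|2^{j/2}\,2^{-\gamma d_+}\alpha_d^{-1}.$$
Now (3.6) and (3.7) prove the bound on $ET^2$.

*Step 4: the case $p=2$.* Take the deterministic numbers $A_l=\lambda\sum_je_j2^{-j}\alpha_{l-2j}$. By (3.7), $\sum_l2^lA_l\le C\lambda\sum_j2^je_j$. By (3.4) and Minkowski's inequality, $E(\sum_k|v_{jk}|H_{l,jk})^2\le Ce_j^22^{-\gamma(l-2j)_+}$. Applying the Cauchy–Schwarz inequality over $j$, we bound the first series in (3.6) by
$$\frac C\lambda\sum_j2^je_j\sum_d2^{-\gamma d_+}\alpha_d^{-1}\le\frac C\lambda\sum_j2^je_j.\qquad\square$$

**Proof of Theorem 2.1(i).** For $v$ indexed by $\Lambda$, the Cauchy–Schwarz inequality gives $\|v\|_{-s,1,1}\le C\|v\|_2$. Hence $R_p(q)\ge ca\|q\|_{-s,1,1}>0$. Let $B=\lceil8u\rceil$. If $n<16B$, then $a\ge c$, and the estimator $0$ has error at most $L\|q\|_{-s,1,1}\le CR_p(q)$.

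Suppose $n\ge16B$. Choose $v$ for which the expression in (2.1) is at most $2R_p(q)$. Then $|\langle q-v,f\rangle|\le2LR_p(q)$, so it remains to estimate $\langle v,f\rangle$, and we may assume $v\ne0$. Apply Lemma 3.1 with $C_0\lambda\|v\|_{1,p,1}=N/n$, so that $E\tau\le2N/n$.

Form $B$ disjoint groups of $\lfloor n/(16B)\rfloor$ subjects, and average $T$ within each group. The variance of such an average is at most
$$C\big(a^2\|v\|_2^2+b^2\|v\|_{1,p,1}^2\big)\le CR_p(q)^2,$$
and its expected number of readings is at most $N/(8B)$. Abandon a group, and let it report $0$, as soon as it would need more than $N/B$ readings. The total budget is then respected, and the design is preassigned when $p=2$.

By the inequalities of Markov and Chebyshev, each group independently reports a value within $CR_p(q)$ of $\langle v,f\rangle$ with probability at least $3/4$. Let $\hat\theta$ be a median of the reports. By Hoeffding's inequality, at least half of the groups fail with probability at most $e^{-B/8}\le e^{-u}$. $\square$

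To prove the lower bounds, we need to control how fast a posterior density can become concentrated or rough. Write $\hat w(t)=\int e^{\mathbf itx}w(x)\,dx$ for the Fourier transform. For a density $\rho$ with $\omega=\sqrt\rho$, define
$$Q(\rho)=\frac1{2\pi}\int(1+t^2)^r|\hat\omega(t)|^2dt\ \ge1,\qquad Z(\rho)=Q(\rho)^{1/r}.$$

**Lemma 3.2.** *Assume* (C2). *Let $X$ have density $\rho$, with $Q(\rho)<\infty$, and let $\rho_m$ be its posterior density after $m$ readings. Then*
$$EZ(\rho_1)\le Z(\rho)+C,\qquad EQ(\rho_m)\le\big(Z(\rho)+Cm\big)^r,$$
*where $C$ depends only on $g$ and $r$.*

**Proof.** Put $G=\sqrt g$. The normalizing constant of the posterior is the density of the reading, so it cancels in the expectation:
$$EQ(\rho_1)=\frac1{2\pi}\iint(1+t^2)^r\Big|\int e^{\mathbf itx}\omega(x)G(y-x)\,dx\Big|^2dy\,dt.$$
Plancherel's identity in $y$ gives
$$EQ(\rho_1)=E\big(1+(W-V)^2\big)^r,\tag{3.8}$$
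where $W$ and $V$ are independent, with densities $|\hat\omega|^2/2\pi$ and $|\hat G|^2/2\pi$. (This convolution is known in quantum mechanics as the momentum disturbance caused by an approximate position measurement; see Busch et al., 2007.)

The variable $V$ is symmetric, and $E|V|^{2r}<\infty$ by (C2). The second derivative of $(1+t^2)^r$ is at most $C(1+t^2)^{r-1}$, and $1+(t+z)^2\le2(1+t^2)(1+z^2)$. Taylor's formula therefore yields
$$E\big(1+(t-V)^2\big)^r\le(1+t^2)^r+C(1+t^2)^{r-1}.$$
By (3.8) and Jensen's inequality,
$$EQ(\rho_1)\le Q(\rho)+CQ(\rho)^{1-1/r}.\tag{3.9}$$
Concavity gives $(y+Cy^{1-1/r})^{1/r}\le y^{1/r}+C$ for $y>0$. Together with Jensen's inequality, this proves the first claim.

For the second, put $y_m=EQ(\rho_m)$. Applying (3.9) conditionally, and Jensen's inequality again, gives $y_{m+1}\le y_m+Cy_m^{1-1/r}$. Hence $y_{m+1}^{1/r}\le y_m^{1/r}+C$. $\square$

**Lemma 3.3.** *For every density $\rho$ with $Q(\rho)<\infty$,*
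$$\|\rho\|_{1,1,1}^2\le CZ(\rho),\qquad|\hat\rho(t)|^2\le CQ(\rho)(1+t^2)^{-r}.$$

**Proof.** Write $Q=Q(\rho)$, and let $\omega_j$ be the projection of $\omega$ onto the frequencies $|t|\le2^j$. Since $\|\omega_j\|_2\le1$, $\|\omega_j'\|_2^2\le\|\omega_j''\|_2$ and $r\le2$,
$$\|\rho-\omega_j^2\|_1\le2\|\omega-\omega_j\|_2\le2\cdot2^{-jr}\sqrt Q,\qquad\|(\omega_j^2)''\|_1\le4\|\omega_j''\|_2\le4\cdot2^{j(2-r)}\sqrt Q.$$
Bounded overlap gives $\|w_j\|_{\ell^1}\le C2^{j/2}\|w\|_1$ for every integrable $w$. For $j\ge1$, two vanishing moments also give $\|w_j\|_{\ell^1}\le C2^{j/2}4^{-j}\|w''\|_1$. Apply the first bound to $\rho$ and to $\rho-\omega_j^2$, and the second to $\omega_j^2$. Since $r>1$ and $Q\ge1$, we obtain
$$\|\rho\|_{1,1,1}\le C\sum_{j\ge0}2^j\min\big(1,2^{-jr}\sqrt Q\big)\le CQ^{1/(2r)}.$$

Next, $\hat\rho(t)=(2\pi)^{-1}\int\hat\omega(z)\hat\omega(t-z)\,dz$, and at least one of $|z|$ and $|t-z|$ is at least $|t|/2$. By the Cauchy–Schwarz inequality, $|\hat\rho(t)|^2\le4P(|W|\ge|t|/2)$, with $W$ as in (3.8). Markov's inequality completes the proof. $\square$

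We now fix a reference density. Let $\zeta$ have density proportional to $(1-z^2)_+^{2S}$, let $U_K$ be independent and uniform on $[-K-1,K+1]$, and let $f_0$ be the density of $U_K+\zeta$. Then $f_0$ equals $c_0=1/(2K+2)$ on $[-K,K]$. It vanishes to the exact order $2S+1$ at the ends of its support, so $Q(f_0)<\infty$. Also $\|f_0\|_{s,\infty,\infty}=O(1/K)$.

Let $\chi$ be a translate of the father wavelet whose support misses $[0,1]$, so that $\int\chi=1$ and $\langle q,\chi\rangle=0$. Choose $K$ so large that $\|f_0\|_{s,\infty,\infty}\le L/2$ and $[-K,K]$ contains the supports of $\chi$ and of all wavelets indexed by $\Lambda$.

For a given design, let $P_f$ be the law of the complete record, including the seed. From now on, $\rho_i$ denotes the density proportional to
$$f_0(x)\prod_{l\le\tau_i}g(Y_{il}-x),$$
and $\mathrm{KL}$ denotes the Kullback–Leibler divergence.

**Lemma 3.4.** *Assume* (C2) *and $n\le N$. Let $f$ and $\tilde f$ be densities lying between $f_0/2$ and $3f_0/2$, with $\tilde f-f$ supported in $[-K,K]$. For every sequential design and every $w\in L^2$,*
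$$\mathrm{KL}(P_f,P_{\tilde f})\le C\sum_{i=1}^nE_f\langle\rho_i,\tilde f-f\rangle^2,\tag{3.10}$$
$$\sum_{i=1}^nE_f\langle\rho_i,w\rangle^2\le Cn\|w\|_2^2,\qquad\sum_{i=1}^nE_f\|\rho_i\|_{1,1,1}^2\le CN.\tag{3.11}$$
*Moreover, with $p=1$ for sequential designs and $p=2$ for preassigned designs,*
$$\sum_{i=1}^nE_{f_0}\langle\rho_i,w\rangle^2\le CN\|w\|_{-1,p',\infty}^2.\tag{3.12}$$

**Proof.** The choices made by the design are functions of the record, so they do not enter the likelihood of $(X_1,\dots,X_n)$. At every step, the $X_i$ are therefore conditionally independent given the record, each with its ordinary Bayes posterior. It follows that $dP_{\tilde f}/dP_f=\prod_i(1+z_i)$, where
$$z_i=E_f\Big(\frac{\tilde f(X_i)}{f(X_i)}-1\,\Big|\,\text{record}\Big)=\frac{\langle\rho_i,\tilde f-f\rangle}{c_0\langle\rho_i,f/f_0\rangle}.$$
Here $E_fz_i=0$, $z_i\ge-2/3$ and $\langle\rho_i,f/f_0\rangle\ge1/2$. The inequality $-\log(1+z)\le-z+Cz^2$, valid for $z\ge-2/3$, proves (3.10).

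Let $E^{(i)}$ denote expectation when $X_i$ has density $f_0$ and all other subjects have density $f$. The likelihood ratio of the original model with respect to this one is $f(X_i)/f_0(X_i)\in[1/2,3/2]$. Thus $E^{(i)}$ and $E_f$ agree within a factor 2 on nonnegative variables. Under $E^{(i)}$, the density $\rho_i$ is the true posterior of $X_i$. Jensen's inequality gives $E^{(i)}\langle\rho_i,w\rangle^2\le\int w^2f_0$, which proves the first part of (3.11).

The posterior of $X_i$ changes only at steps where subject $i$ is measured. Whether this happens at a given step is decided by the past. When it does, the conditional expected increase of $Z$ is at most $C$, by Lemma 3.2. Summing over the at most $N$ steps gives
$$E^{(i)}Z(\rho_i)\le Z(f_0)+CE^{(i)}\tau_i.$$
By Lemma 3.3, $E_f\|\rho_i\|_{1,1,1}^2\le C(1+E_f\tau_i)$. Since $\sum_i\tau_i\le N$ and $n\le N$, the second part of (3.11) follows. By duality, so does (3.12) for $p=1$.

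For $p=2$, condition on the seed, so that $\tau_i=m$ is fixed, and write $X_i=U_K+\zeta$. Revealing $U_K$ can only increase the second moment of the conditional expectation of $w(X_i)$. The resulting posterior density $\nu$ of $\zeta$ is a function of $(\zeta+\varepsilon_{il})_{l\le m}$, and hence is independent of $U_K$. Plancherel's identity and Lemmas 3.2 and 3.3 give
$$E_{f_0}\langle\rho_i,w\rangle^2\le\frac{c_0}{2\pi}\int|\hat w(t)|^2E|\hat\nu(t)|^2dt\le C\int|\hat w(t)|^2\min\Big\{1,\Big(\frac{1+m}{1+t^2}\Big)^r\Big\}dt.$$
By the Fourier definition of $B^{-1}_{2,\infty}$, we have $\int_{|t|\le2^j}|\hat w|^2\le C4^j\|w\|_{-1,2,\infty}^2$ for $j\ge0$. Summing over dyadic shells and using $r>1$, we bound the last display by $C(1+m)\|w\|^2_{-1,2,\infty}$. Summation over $i$ proves (3.12). $\square$

**Proof of Theorem 2.1(ii).** Let $q^J$ be the wavelet expansion of $q$ truncated at level $J$. Since $R_p(q)\le R_p(q^J)+\|q-q^J\|_{-s,1,1}$, we can choose $J$ with $R_p(q^J)\ge R_p(q)/2$.

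Consider the finite-dimensional space spanned by the wavelets in $\Lambda$ of level at most $J$. On this space, $R_p$ is the infimal convolution of the norms $\|\cdot\|_{-s,1,1}$ and $a\|\cdot\|_2+b\|\cdot\|_{1,p,1}$. The dual ball of an infimal convolution is the intersection of the dual balls, and the dual ball of a sum of norms is the sum of the dual balls. Hence this space contains $w=w^{(1)}+w^{(2)}$ with $\langle q,w\rangle=R_p(q^J)$ and
$$\|w\|_{s,\infty,\infty}\le1,\qquad\|w^{(1)}\|_2\le a,\qquad\|w^{(2)}\|_{-1,p',\infty}\le b.$$
Replace each $w^{(k)}$ by $w^{(k)}-(\int w^{(k)})\chi$. Only the boundedly many coefficients at level 0 contribute to these integrals, so the three bounds persist up to a constant factor. The value of $\langle q,w\rangle$ is unchanged, and now $\int w=0$.

For a small constant $\kappa>0$, the function $f_1=f_0+\kappa w$ belongs to $\mathscr F$ and lies between $f_0/2$ and $3f_0/2$. Decreasing $\kappa$ if necessary, we obtain from Lemma 3.4 that
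$$\mathrm{KL}(P_{f_0},P_{f_1})\le C\kappa^2(na^2+Nb^2)=2C\kappa^2u\le u/4.$$
By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the two error probabilities of any test add up to at least $\frac12e^{-\mathrm{KL}}$. Here this is at least $\frac12e^{-u/4}>2e^{-u}$, since $u\ge2$. As $\theta(f_1)-\theta(f_0)\ge\kappa R_p(q)/2$, the claim follows with $c=\kappa/4$. $\square$

**Proof of Theorem 2.2.** Put $\bar u=u+\log n$ and
$$h=\max\big\{(\bar u/n)^{1/(2s+1)},(\bar u/N)^{1/(2s+3)}\big\}\le2.$$
The asserted bound has order $h^s$, and $\min(nh^{2s+1},Nh^{2s+3})=\bar u$.

We first prove the upper bound. If $n<16\lceil8\bar u\rceil$, then $h\ge c$ and the estimator $0$ suffices. Otherwise choose $J\ge0$ with $2^{-J}\asymp h$, and let $v^x=\sum_{j\le J}\sum_k\psi_{jk}(x)\psi_{jk}$. Uniformly in $x$,
$$|\langle v^x,f\rangle-f(x)|\le Ch^s,\qquad\|v^x_j\|_{\ell^2}\le e_j:=C2^{j/2}\quad(j\le J).$$
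By the last part of Lemma 3.1, one preassigned design serves all $x$. The proof of Theorem 2.1(i), with $\bar u$ in place of $u$, gives for each $x$ an estimate with error at most
$$C\big(h^s+h^{-1/2}\sqrt{\bar u/n}+h^{-3/2}\sqrt{\bar u/N}\big)\le Ch^s,$$
except on an event of probability at most $e^{-u}/n$. Use these estimates at $x=1/n,2/n,\dots,1$, and extend them to $[0,1]$ as a step function. Over an interval of length $1/n$, the density varies by at most $Cn^{-\min(s,1/2)}\le Ch^s$. A union bound finishes this part.

For the lower bound, choose a level $j\ge1$ with $2^{-j}\asymp h$, and $m\asymp2^j$ wavelets of this level with disjoint supports in $[0,1]$. Relabel them $\psi_{j1},\dots,\psi_{jm}$. For $\sigma\in\{0,1\}^m$, let
$$f_\sigma=f_0+\kappa2^{-j(s+1/2)}\sum_{k=1}^m\sigma_k\psi_{jk}.$$
For small $\kappa$, these densities belong to $\mathscr F$ and satisfy the conditions of Lemma 3.4. Their mutual uniform distances on $[0,1]$ are at least $2c\kappa h^s$. Hence the events $\mathcal E_\sigma=\{\sup_{[0,1]}|\hat f-f_\sigma|<c\kappa h^s\}$ are disjoint.

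Suppose that $P_\sigma(\mathcal E_\sigma)\ge1-e^{-u}$ for all $\sigma$. Let $\sigma^k$ be $\sigma$ with coordinate $k$ changed, and let $\overline{\mathrm{KL}}$ be the average of $\mathrm{KL}(P_\sigma,P_{\sigma^k})$ over $\sigma$ and $k$. The average of $P_{\sigma^k}(\mathcal E_\sigma)$ equals that of $P_\sigma(\mathcal E_{\sigma^k})$, which is at most $e^{-u}/m$. For any event $\mathcal E$, we have $\mathrm{KL}(P,P')\ge P(\mathcal E)\log(1/P'(\mathcal E))-\log2$. Jensen's inequality now gives
$$\overline{\mathrm{KL}}\ge(1-e^{-u})(u+\log m)-\log2\ge\tfrac12(u+\log m)\ge c\bar u.$$
The last step is clear if $u\ge\log n$. Otherwise it follows from $m\ge c(n/\log n)^{1/(2s+3)}$ and $u\ge2$.

On the other hand, $\sum_k\langle\rho_i,\psi_{jk}\rangle^2\le2^{-j}\|\rho_i\|_{1,1,1}^2$. So (3.10) and the two parts of (3.11) give
$$\overline{\mathrm{KL}}\le C\kappa^22^{-j(2s+1)}\min\big(n,N2^{-j}/m\big)\le C\kappa^2\bar u.$$
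This is a contradiction when $\kappa$ is small. $\square$

**Proof of Corollary 2.1.** Suppose $q\in B^1_{p,1}$. Take $v=q^J$ in (2.1), use $\|v\|_2\le\|v\|_{1,p,1}$, and let $J\to\infty$. This gives $R_p(q)\le2\|q\|_{1,p,1}\sqrt{u/N}$, and Theorem 2.1(i) applies.

Conversely, (a) and Theorem 2.1(ii) imply that $R_p(q)=O(N^{-1/2})$ for $u=2$. Thus there is a sequence of finite wavelet sums which is bounded in $\|\cdot\|_{1,p,1}$ and converges to $q$ coefficient by coefficient. Fatou's lemma gives $\|q\|_{1,p,1}<\infty$. $\square$

**Proof of Corollary 2.2.** It suffices to find the order of $R_p(q)$. Both functionals have a bounded number of nonzero coefficients at each level. These are $O(2^{j/2})$ for the point mass and $O(2^{-j/2})$ for the indicator. Taking $v=q^J$ gives, respectively,
$$R_p(q)\le C\big(2^{-Js}+a2^{J/2}+b2^{J(2-1/p)}\big),\qquad R_p(q)\le C\Big(2^{-J(s+1)}+a+b\sum_{j\le J}2^{j(1-1/p)}\Big).$$
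Minimizing over $J$ yields the four upper bounds.

For the reverse inequalities, (2.1) and duality show that every $w\in C_c^\infty$ satisfies
$$|\langle q,w\rangle|\le R_p(q)\max\Big\{\|w\|_{s,\infty,\infty},\ \min\Big(\frac{\|w\|_2}a,\frac{\|w\|_{-1,p',\infty}}b\Big)\Big\}.\tag{3.13}$$
Fix $\Phi\in C_c^\infty(-1,1)$ with $\Phi(0)=\Phi'(0)=1$. For $0<h\le1$, let $w^h(y)=h^s\Phi'((y-x)/h)$. Since differentiation maps $L^{p'}$ boundedly into $B^{-1}_{p',\infty}$,
$$\|w^h\|_{s,\infty,\infty}\le C,\qquad\|w^h\|_2\le Ch^{s+1/2},\qquad\|w^h\|_{-1,p',\infty}\le Ch^{s+2-1/p}.$$
For the point mass, $\langle q,w^h\rangle=h^s$. The choices $h^{s+1/2}=a$ and $h^{s+2-1/p}=b$ in (3.13) prove (i).

For the indicator, put $h_0=x-x'$. Then $\langle q,w^h\rangle=h^{s+1}$ for $h\le h_0$. The choice $h=h_0$ gives $R_p(q)\ge ca$. The choice $h=h_0b^{1/(s+3/2)}$ gives the remaining term for $p=2$.

For $p=1$, we perturb at many scales at once. Let $J\ge0$ be the largest integer with $2^{J(s+1)}\le1/b$, put $h_l=h_02^{-l}$, and define
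$$w(y)=b\sum_{l=0}^Jh_l^{-1}\Phi'\big((y-x)/h_l\big).$$
Then $\langle q,w\rangle=b(J+1)$ and $\|w\|_{s,\infty,\infty}\le Cb2^{J(s+1)}\le C$. The coefficient of the $l$th summand against $\psi_{jk}$ is at most $Cb2^{j/2}2^{-|j-l|}$ in absolute value. For $l\le j$, this follows from $\|\psi_{jk}\|_1\le C2^{-j/2}$. For $l>j$, it follows by integrating by parts and using $\|\psi_{jk}'\|_\infty\le C2^{3j/2}$. Summing over $l$ gives $\|w\|_{-1,\infty,\infty}\le Cb$, uniformly in $J$. By (3.13),
$$R_1(q)\ge cb(J+1)\ge c\sqrt{u/N}\,\log(eN/u).\qquad\square$$

## References

*Adaptive sampling and minimax inference for quantum link fidelity across sessions.* Preprint, arXiv:2612.41514.

Blanchet, J.H., Glynn, P.W., 2015. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In: Proc. Winter Simulation Conference, pp. 3656–3667.

Broadie, M., Du, Y., Moallemi, C.C., 2011. Efficient risk estimation via nested sequential simulation. Management Sci. 57, 1172–1194.

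Bujok, K., Hambly, B.M., Reisinger, C., 2015. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. Methodol. Comput. Appl. Probab. 17, 579–604.

Busch, P., Heinonen, T., Lahti, P., 2007. Heisenberg's uncertainty principle. Phys. Rep. 452, 155–176.

Carroll, R.J., Delaigle, A., Hall, P., 2009. Nonparametric prediction in measurement error models. JASA 104, 993–1003.

Carroll, R.J., Hall, P., 1988. Optimal rates of convergence for deconvolving a density. JASA 83, 1184–1186.

Delaigle, A., Hall, P., Meister, A., 2008. On deconvolution with repeated measurements. Ann. Statist. 36, 665–685.

Delaigle, A., Meister, A., 2008. Density estimation with heteroscedastic error. Bernoulli 14, 562–579.

Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, II. Ann. Statist. 19, 633–667.

Fan, J., 1991. On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist. 19, 1257–1272.

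Gao, F.Q., 2003. Moderate deviations and large deviations for kernel density estimators. J. Theoret. Probab. 16, 401–418.

Giles, M.B., Haji-Ali, A.-L., 2019. Multilevel nested simulation for efficient risk estimation. SIAM/ASA J. Uncertain. Quantif. 7, 497–525.

Gordy, M.B., Juneja, S., 2010. Nested simulation in portfolio risk measurement. Management Sci. 56, 1833–1848.

Lee, J., Kennedy, E.H., 2026. Minimax rates for learning smooth populations of parameters. Preprint, arXiv:2610.04135.

Louani, D., 1998. Large deviations limit theorems for the kernel density estimator. Scand. J. Statist. 25, 243–253.

*Replication counts for estimating a distribution of means.* Preprint, arXiv:2612.50815.

Rhee, C.-H., Glynn, P.W., 2015. Unbiased estimation with square root convergence for SDE models. Oper. Res. 63, 1026–1043.

Song, W., 2010. Moderate deviations for deconvolution kernel density estimators with ordinary smooth measurement errors. Statist. Probab. Lett. 80, 169–176.

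Triebel, H., 2006. Theory of Function Spaces III. Birkhäuser, Basel.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Wang, Y., Baharav, T.Z., Han, Y., Jiao, J., Tse, D., 2022. Beyond the best: estimating distribution functionals in infinite-armed bandits. In: Advances in Neural Information Processing Systems 35.
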